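\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{condition}{Condition}
\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\Hm{\underline{H}}

\begin{document}
\title{The Largest Attainable Benchmark For Online Learning With Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper we determine the largest benchmark against which an online learner with time-varying constraints can keep both regret and violation near a given level $\rho\ge\sqrt T$. The answer is a square-root law: an action that has built up slack $b$ on a constraint may later use about $\rho+\sqrt{\rho b}$ of it, and no more. Under a Slater condition, we give a penalised FTRL algorithm with $\tilde O(\rho)$ violation and $\tilde O(\rho+E)$ regret against every action that oversteps this allowance by $E$. A lower bound matches this action by action, even for learners that know the constraints in advance. Thus $\tilde O(\sqrt T)$ regret is possible against actions with bursts of violation as large as $T^{3/4}$, while the prefix-feasible benchmark of Leith and Iosifidis is in general unattainable. We also answer their question on the necessity of $1/\sqrt t$-convergence.
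\end{abstract}
\keywords{FTRL \and online convex optimisation \and long-term constraints}

\section{Introduction}

Online convex optimisation (OCO) \cite{zinkevich} is a standard model for making decisions against an unpredictable sequence of losses \cite{hazan}. In many of its applications the decisions also consume resources, at rates that are just as unpredictable. At time $t\le T$ the learner selects $x_t\in D\subset\mathbb R^n$, and then observes a convex loss $f_t$ and convex constraint functions $g_t^{(1)},\dots,g_t^{(m)}$. Write
\[
G_t^{(j)}(x)=\sum_{i=1}^t g_i^{(j)}(x),\qquad Q_t^{(j)}=\sum_{i=1}^t g_i^{(j)}(x_i)
\]
for the net consumption of a fixed action $x$ and of the learner. With $[a]^+=\max\{0,a\}$, the regret and the constraint violation are
\[
\R_t(x)=\sum_{i=1}^t\big(f_i(x_i)-f_i(x)\big),\qquad \V_t=\sum_{j=1}^m\big[Q_t^{(j)}\big]^+ .
\]
We say that an algorithm \emph{attains} benchmark sets $B_t\subseteq D$ \emph{at level} $\rho$ if, whatever the losses, $\V_t\le\rho$ and $\R_t(x)\le\rho$ for all $t\le T$ and $x\in B_t$.

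\emph{How Large Can The Benchmark Be?} Three natural choices, in increasing order, are
\begin{align*}
X_t^{min}&=\{x\in D: g_\tau^{(j)}(x)\le0,\ \forall j,\ \tau\le t\},\\
\hat X_t^{max}&=\{x\in D: G_\tau^{(j)}(x)\le0,\ \forall j,\ \tau\le t\},\\
X_t^{max}&=\{x\in D: G_t^{(j)}(x)\le0,\ \forall j\}.
\end{align*}
The first is attainable at level $\tilde O(\sqrt T)$ \cite{neely,sinha}, but it excludes an action after a single bad round. The last is not attainable at any sublinear level \cite{mannor}. Leith and Iosifidis \cite{leith} proposed the middle one, in which an action may spend whatever it has previously saved, and suggested that it is probably the largest one can hope for without prior knowledge of the constraints. Our aim is to find out what the largest benchmark actually is.

\emph{A Square-Root Law.} Call $[-G_s^{(j)}(x)]^+$ the \emph{savings} of $x$ at time $s$, and $G_\tau^{(j)}(x)-G_s^{(j)}(x)$ its \emph{drawdown} from $s$ to $\tau$. For a level $\rho>0$, define the \emph{excess} of $x$ by
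\begin{align}
E_t(x)=\max_{j\le m}\ \max_{0\le s\le\tau\le t}\Big\{G_\tau^{(j)}(x)-G_s^{(j)}(x)-2\sqrt{\rho\,[-G_s^{(j)}(x)]^+}\Big\}\ \ge0, \label{eq:excess}
\end{align}
and let
\[
X_t^{sav}=\{x\in D: E_t(x)\le2\rho\}.
\]
This set contains $X_t^{min}$, and its members satisfy the inequalities defining $\hat X_t^{max}$ to within $2\rho$. For $\rho\ge\sqrt T$ and under a Slater condition, we prove the following.
\begin{enumerate}
\item A single algorithm has $\V_t\le\tilde O(\rho)$ and $\R_t(x)\le\tilde O(\rho+E_t(x))$ for all $x\in D$ (Theorem \ref{th:main}). In particular, it attains $X_t^{sav}$ at level $\tilde O(\rho)$.
\item The term $E_t(x)$ is unavoidable for each individual $x$ (Theorem \ref{th:lower}). As a result, $X_t^{sav}$ contains every benchmark that extends $X_t^{min}$, admits actions according to their own constraint values, and is attainable at level $\rho$.
\item For affine, non-redundant constraints the characterisation holds sequence by sequence. If a learner tailored to the constraints attains $X_t^{max}$ or $\hat X_t^{max}$ at level $\rho$, our algorithm does so at level $\tilde O(\rho)$.
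\item For convex constraints, $O(\sqrt T)$ regret and violation against $X_t^{max}$ force these sets to converge at rate $1/\sqrt t$ (Theorem \ref{th:sets}). This answers a question in \cite{leith}.
\end{enumerate}
Throughout, $\tilde O$ hides factors polynomial in $\log T$, $n$, $m$ and the inverse Slater margin.

\section{Related Work}

Early work on long-term constraints treated fixed constraint functions \cite{mahdavi}. With adversarial constraints the usual benchmark is $X_t^{min}$. Against it, Neely and Yu \cite{neely} obtain $O(\sqrt T)$ regret and violation given a common Slater point. Sinha and Vaze \cite{sinha} remove that assumption, at the cost of a logarithm, by means of an exponential potential which we also use. Larger benchmarks are available when the constraints are i.i.d.\ \cite{yu,yulee} or additively perturbed \cite{valls}.

Several papers enlarge $X_t^{min}$ without restricting the sequence. Liakopoulos et al.\ \cite{liakopoulos} admit actions that are feasible over each window of $K$ rounds, with regret $O(\sqrt T+KT/V)$ and violation $O(\sqrt{VT})$ for a parameter $V$. Comparators with bounded queue length appear in \cite{liang}. Braverman et al.\ consider strategies whose spending is close to a paced pattern in earth mover's distance \cite{braverman25}, or close to a plan in Kolmogorov distance \cite{braverman26}; spending plans are also used in \cite{stradi}. These are the closest works to ours. Measured against an even budget, each of these benchmarks limits the drawdown by a fixed amount, and the guarantees deteriorate as that amount grows. To our knowledge, none lets the admissible drawdown grow with the savings, and none has been shown to contain all other attainable benchmarks.

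The Penalised FTRL algorithm of \cite{leith} has $O(\sqrt t)$ regret against $\hat X_t^{max}$. Its main violation bound, proved under a penalty growth condition, is for the running averages $\sum_{i,j}[G_i^{(j)}(x_i)/i]^+$. This quantity can vanish while $\V_t$ is linear, so our lower bounds are consistent with that theorem.

Our lower bound is a quantitative form of the spend-or-save dilemma of \cite{mannor,immorlica}. Our algorithm follows a risky action at low weight until the gains justify a doubling, an idea related to the phased aggression of Even-Dar et al.\ \cite{evendar}.

\section{Preliminaries}

\subsection{Model}

We take $T\ge3$ and $G_0^{(j)}=Q_0^{(j)}=0$. The first condition below is assumed throughout.

\begin{condition}[Normalisation]\label{cond:norm}
$D$ is a compact convex subset of the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$. All losses and constraints are convex and $1$-Lipschitz on $D$, with values in $[-1,1]$.
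\end{condition}

\begin{condition}[Slater Point]\label{cond:slater}
There are $z\in D$ and $\eta\in(0,1]$ such that $G_\tau^{(j)}(z)-G_s^{(j)}(z)\le\rho-\eta(\tau-s)$ for all $j$ and $0\le s\le\tau\le T$.
\end{condition}

Condition \ref{cond:slater} is weaker than the usual requirement that $g_t^{(j)}(z)\le-\eta$ in every round. Our algorithm is given $T$, $\rho$ and $\eta$, but not $z$. The lower bounds are written for deterministic algorithms. They use sequences fixed in advance, and extend to randomised algorithms by taking expectations.

\subsection{FTRL For Bounded Drawdown}

Our building block is a guarantee against actions whose drawdown is at most $\rho$, in the spirit of \cite{braverman25,braverman26}. We need it for signed constraints and with no Slater margin, so we give the update here and a proof in the Appendix.

Let $L=n\ln(3T)\ge2$, and let $\mathcal N\subseteq D$ be a $1/T$-net of $D$ with at most $e^L$ points. For $\xi\in\mathcal N$ define queues
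\[
S_0^{(j)}(\xi)=0,\qquad S_t^{(j)}(\xi)=\big[S_{t-1}^{(j)}(\xi)+g_t^{(j)}(\xi)\big]^+.
\]
Let $\mathcal P_t$ be the set of distributions on those net points whose queues have all stayed at or below $2\rho$ up to time $t$. We identify functions with their vectors of values on $\mathcal N$. With $q=L/(L-1)$ and $\beta=50L\rho$, put
\begin{align*}
U_t^{(0)}(p)&=\sum_{i=1}^t\langle f_i,p_i-p\rangle-\rho\|p\|_q^2-\frac{4Lt}{\rho},\\
U_t^{(j)}(p)&=\sum_{i=1}^t\langle g_i^{(j)},p_i\rangle-\langle S_t^{(j)},p\rangle-\rho\|p\|_q^2-\frac{4Lt}{\rho},\qquad 1\le j\le m.
\end{align*}
The update is FTRL with an exponential penalty. For $t\ge0$ select
\begin{align}
p_{t+1}\in\arg\max_{p\in\mathcal P_t}\Psi_t(p),\qquad \Psi_t(p)=U_t^{(0)}(p)+\frac\beta m\sum_{j=1}^m e^{U_t^{(j)}(p)/\beta}, \label{eq:base}
\end{align}
and let $x_{t+1}$ be the mean of $p_{t+1}$. If $\mathcal P_t$ is empty, play arbitrarily.

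\begin{lemma}[Bounded Drawdown]\label{lem:base}
Let $\rho\ge\sqrt T$, $t\le T$ and $\kappa=56L\ln(mT)$. Suppose $x\in D$ satisfies $G_\tau^{(j)}(x)-G_s^{(j)}(x)\le\rho$ for all $j$ and $0\le s\le\tau\le t$. Then update (\ref{eq:base}) has $\R_t(x)\le\kappa\rho$ and $Q_t^{(j)}\le\kappa\rho$ for all $j$.
\end{lemma}

\section{Penalised FTRL With Reserves}

\subsection{Penalties Which Build A Reserve}

We begin with the idea. If constraint $j$ is multiplied by $\rho/H$, where $H\ge\rho$, Lemma \ref{lem:base} gives regret $\kappa\rho$ against actions with drawdown up to $H$. The violation may then reach $\kappa H$, so the learner needs a reserve of that size beforehand.

We might try to build the reserve by saving whenever some comparator saves. But saving may incur loss, say $w$ per unit, and the learner must also keep up with actions that save nothing. It can therefore afford only $\rho/w$ units. On the other hand, an action that saves $b$ units pays $wb$ for them and falls behind by that much. The learner's reserve and its lead over this action add up to
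\[
\rho/w+wb\ \ge\ 2\sqrt{\rho b},
\]
which is the allowance in (\ref{eq:excess}).

To collect cheap units we add a small linear penalty to the loss. Using the lead is harder. It is a lead over one action only, and spending it would create regret against the others. We therefore wait until the learner is also well ahead of all actions with small drawdown. Lemma \ref{lem:epoch} shows that the cost of this wait is only proportional to the comparator's own drawdown.

Fix $\rho\ge\sqrt T$ and set
\[
J=m\lceil\log_2T\rceil,\quad \Gamma=2J\kappa,\quad \Lambda=9\Gamma/\eta,\quad \mu=1024J\Lambda\rho,\quad H_0=m\mu .
\]
The algorithm keeps an allowance $H^{(j)}$ for each constraint, initially $H_0$, and runs in epochs until time $T$. Within an epoch let
\[
\lambda^{(j)}=\mu/H^{(j)},\qquad \Hm=\min_jH^{(j)},
\]
and note that $\sum_j\lambda^{(j)}\le1$. If the epoch starts after round $a$, define for $t\ge a$
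\begin{align*}
\ell_t(x)&=\max_j\max_{a\le s\le\tau\le t}\frac{G_\tau^{(j)}(x)-G_s^{(j)}(x)}{H^{(j)}},\\
\phi_t(x)&=\sum_{i=a+1}^t\Big(f_i(x_i)-f_i(x)-\sum_j\lambda^{(j)}g_i^{(j)}(x)\Big).
\end{align*}
The function $\ell_t$ is convex, non-negative and non-decreasing in $t$. The function $\phi_t$ is concave and changes by at most $3$ per round. An epoch proceeds as follows.

\begin{description}
\item[Play phase.] Start update (\ref{eq:base}) afresh, with losses $\frac12(f_t+\sum_j\lambda^{(j)}g_t^{(j)})$ and constraints $(\rho/H^{(j)})g_t^{(j)}$. Stop after the first round $t$ at which either
\begin{itemize}
\item[(a)] $Q_t^{(j)}-Q_a^{(j)}\le-\Gamma H^{(j)}$ for some $j$, or
\item[(b)] every $y\in D$ with $\ell_t(y)\le\frac12$ has $\phi_t(y)<-\Lambda\Hm$.
\end{itemize}
If (a) holds, double $H^{(j)}$ for one such $j$ and end the epoch.
\item[Saving phase.] Otherwise, start update (\ref{eq:base}) afresh with zero losses and constraints $\frac12(g_t^{(j)}+\eta)$, and run it for $\lceil2\Gamma\Hm/\eta\rceil$ rounds. Then double one allowance that equals $\Hm$ and end the epoch.
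\end{description}

All functions passed to update (\ref{eq:base}) satisfy Condition \ref{cond:norm}. We call this algorithm \emph{Penalised FTRL With Reserves}.

\subsection{Violation And Regret Within An Epoch}

In this subsection Condition \ref{cond:slater} is assumed. It gives $\ell_t(z)\le\rho/H_0\le\frac12$ at all times.

\begin{lemma}[Reserves Cover The Violation]\label{lem:violation}
There are at most $J$ epochs, and $Q_t^{(j)}\le\Gamma H_0$ for all $j$ and $t\le T$.
\end{lemma}
\begin{proof}
Event (a) requires $\Gamma H^{(j)}\le T$. Event (b), applied to $y=z$, requires $\Lambda\Hm\le3T$. So an allowance is doubled only when it is at most $T/2$. As $H_0\ge2$, each is doubled at most $\log_2T-1$ times, and there are at most $J$ epochs.

Fix $j$ and apply Lemma \ref{lem:base} with $x=z$. A play phase, finished or not, increases $Q^{(j)}$ by at most $\kappa H^{(j)}$. The first $k$ rounds of a saving phase increase it by at most $2\kappa\rho-\eta k$. For a finished saving phase this is at most $2\kappa\rho-2\Gamma\Hm\le-\Gamma\Hm$.

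Let $H_i=2^iH_0$, and call the interval on which $H^{(j)}=H_i$ \emph{stage $i$} of constraint $j$. Suppose round $t$ lies in stage $d$. Any collection of play phases in stage $i$ contributes at most $J\kappa H_i=\Gamma H_i/2$. Each stage $i<d$ ends with a phase that contributes at most $-\Gamma H_i$, either by (a) or because it is a saving phase with $\Hm=H_i$. Other finished saving phases contribute a negative amount. Hence
\[
Q_t^{(j)}\le\frac\Gamma2\Big(H_d-\sum_{i<d}H_i\Big)+2\kappa\rho=\frac{\Gamma H_0}2+2\kappa\rho\le\Gamma H_0 .
\]
\qed
\end{proof}

The next lemma is the key step. It applies to every action, including those whose drawdown far exceeds the current allowances.

\begin{lemma}[Dilution]\label{lem:epoch}
For every round $t$ of an epoch and every $x\in D$,
\[
\phi_t(x)\le\begin{cases}2\Gamma H_0&\text{if }\ell_t(x)\le\frac12,\\ 8\Lambda\Hm\,\ell_t(x)&\text{otherwise.}\end{cases}
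\]
\end{lemma}
\begin{proof}
\textit{Play phase}: Event (a) did not hold at time $t-1$, so $Q_t^{(j)}-Q_a^{(j)}\ge-\Gamma H^{(j)}-1$ for all $j$. Whenever $\ell_t(x)\le1$, Lemma \ref{lem:base} therefore gives
\begin{align}
\phi_t(x)&\le2\kappa\rho-\sum_j\lambda^{(j)}\big(Q_t^{(j)}-Q_a^{(j)}\big)\notag\\
&\le2\kappa\rho+\Gamma H_0+1\ \le\ 2\Gamma H_0\ \le\ \Lambda\Hm. \label{eq:light}
\end{align}
This bound also holds at $t=a$, where $\phi_a=0$.

Now let $\ell=\ell_t(x)>\frac12$. Event (b) did not hold at time $t-1$, so some $y$ has $\ell_{t-1}(y)\le\frac12$ and $\phi_{t-1}(y)\ge-\Lambda\Hm$. (If $t-1=a$, any $y$ will do.) Put $\theta=1/(2\ell)<1$ and $x'=(1-\theta)y+\theta x$. By convexity $\ell_{t-1}(x')\le1$. By (\ref{eq:light}) and the concavity of $\phi_{t-1}$,
\[
\Lambda\Hm\ \ge\ \phi_{t-1}(x')\ \ge\ -\Lambda\Hm+\theta\,\phi_{t-1}(x).
\]
Thus $\phi_t(x)\le4\ell\Lambda\Hm+3\le6\ell\Lambda\Hm$.

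\textit{Saving phase}: This phase lasts at most $3\Gamma\Hm/\eta$ rounds, so it increases $\phi(x)$ by at most $\Lambda\Hm$. Let $t'$ be the last round of the play phase, at which (b) held. If $\ell_{t'}(x)\le\frac12$ then $\phi_{t'}(x)<-\Lambda\Hm$, and so $\phi_t(x)\le0$. Otherwise $\ell_t(x)\ge\ell_{t'}(x)>\frac12$, and $\phi_t(x)\le6\ell_{t'}(x)\Lambda\Hm+\Lambda\Hm\le8\ell_t(x)\Lambda\Hm$. \qed
\end{proof}

\subsection{Main Result: Regret \& Violation Under The Square-Root Law}

It remains to show that the linear penalty pays for the epochs with large drawdown.

\begin{theorem}[Penalised FTRL With Reserves]\label{th:main}
Let $\rho\ge\sqrt T$ and assume Conditions \ref{cond:norm} and \ref{cond:slater}. Then for all $t\le T$ and all $x\in D$,
\[
\R_t(x)\le C_0\,\rho+C_1E_t(x),\qquad \V_t\le C_0\,\rho,
\]
where $C_0=O\big(m^5n^2\eta^{-1}\log^8(mT)\big)$ and $C_1=O\big(m^2n\,\eta^{-1}\log^4(mT)\big)$. In particular, $X_t^{sav}$ is attained at level $\tilde O(\rho)$.
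\end{theorem}
\begin{proof}
We take $C_0=2J\Gamma H_0/\rho$ and $C_1=17J\Lambda$.

\textit{Regret}: Fix $x$ and $t$, write $E=E_t(x)$, and cut the current epoch off at $t$. Let $\Phi_k$ be the value of $\phi(x)$ at the end of epoch $k$. For constraint $j$, let its stages $0,\dots,d_j$ end at times $t_{j,0}<\dots<t_{j,d_j}=t$, and put $t_{j,-1}=0$. By the definition of $\phi$ and summation by parts,
\begin{align*}
\R_t(x)&=\sum_k\Phi_k+\sum_{j}\sum_{i=0}^{d_j}\frac{\mu}{H_i}\Big(G^{(j)}_{t_{j,i}}(x)-G^{(j)}_{t_{j,i-1}}(x)\Big)\\
&=\sum_k\Phi_k+\sum_{j}\sum_{i=0}^{d_j}w_{j,i}\,G^{(j)}_{t_{j,i}}(x).
\end{align*}
Here $w_{j,i}=\mu/(2H_i)$ for $i<d_j$ and $w_{j,d_j}=\mu/H_{d_j}$. These weights sum to $m\mu/H_0=1$. Taking $s=0$ in (\ref{eq:excess}) shows that $G_\tau^{(j)}(x)\le E$ for all $\tau\le t$. Hence
\begin{align}
\R_t(x)=\sum_k\Phi_k+E-C,\qquad C=\sum_{j,i}w_{j,i}\Big(E-G^{(j)}_{t_{j,i}}(x)\Big), \label{eq:credit}
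\end{align}
and every term of $C$ is non-negative. We claim that every epoch satisfies
\begin{align}
\Phi_k\le\max\{2\Gamma H_0,\ 16\Lambda E,\ C/J\}. \label{eq:claim}
\end{align}

Suppose $\Phi_k>2\Gamma H_0$. By Lemma \ref{lem:epoch} there are a constraint $j$, in some stage $i$ during this epoch, and times $s\le\tau\le t_{j,i}$ such that
\[
A:=G_\tau^{(j)}(x)-G_s^{(j)}(x)>H_i/2\qquad\text{and}\qquad\Phi_k\le8\Lambda A .
\]
If $A\le2E$ then (\ref{eq:claim}) holds. Otherwise let $b=[-G_s^{(j)}(x)]^+$. By (\ref{eq:excess}), $2\sqrt{\rho b}\ge A-E\ge A/2$. Since $A>H_0/2\ge16\rho$, we get
\[
b\ge\frac{A^2}{16\rho}\ge16\rho,\qquad\text{and so}\qquad 2\sqrt{\rho b}\le\frac b2 .
\]
Applying (\ref{eq:excess}) to the pair of times $s\le t_{j,i}$ now gives $G^{(j)}_{t_{j,i}}(x)\le-b+2\sqrt{\rho b}+E\le E-b/2$. Keeping only this term of $C$,
\[
C\ \ge\ \frac\mu{2H_i}\cdot\frac b2\ \ge\ \frac{\mu A^2}{64\rho H_i}\ \ge\ \frac{\mu A}{128\rho}\ =\ 8J\Lambda A\ \ge\ J\Phi_k .
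\]
This proves (\ref{eq:claim}). There are at most $J$ epochs, so $\sum_k\Phi_k\le2J\Gamma H_0+16J\Lambda E+C$. Substituting into (\ref{eq:credit}) gives the regret bound.

\textit{Constraint Violation}: By Lemma \ref{lem:violation}, $\V_t\le m\Gamma H_0\le C_0\rho$. \qed
\end{proof}

\subsection{Necessity Of The Square-Root Law}

We now show that the excess must be paid by any learner. Call a benchmark $\{B_t\}$ \emph{binding} if for every $j$ and $1\le s\le T$ some $y\in B_s$ has $G_s^{(j)}(y)\ge-\rho$. For $X_t^{max}$ this holds whenever none of the constraints is redundant.

\begin{theorem}[Lower Bound]\label{th:lower}
Fix $\rho>0$ and any sequence of affine constraints. Suppose an algorithm, which may know this sequence, attains a binding benchmark at level $\rho$. Then for every $x\in D$ and $t\le T$ there are affine losses for which
\[
\R_t(x)\ge E_t(x)-\rho .
\]
\end{theorem}
\begin{proof}
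Let $j,s,\tau$ achieve the maximum in (\ref{eq:excess}), and drop the index $j$. Put $A=G_\tau(x)-G_s(x)$ and $b=[-G_s(x)]^+$. For $w\in(0,1]$, take $f_i=-wg_i$ for $i\le s$, $f_i=-g_i$ for $s<i\le\tau$, and $f_i=0$ afterwards. As $Q_\tau\le\rho$,
\[
\R_t(x)=(1-w)Q_s-Q_\tau+wG_s(x)+A\ \ge\ (1-w)Q_s-wb+A-\rho .
\]
If $b\le\rho$, choose $w=1$ and use $b\le2\sqrt{\rho b}$.

If $b>\rho$ then $s\ge1$, and some $y\in B_s$ has $G_s(y)\ge-\rho$. From $\R_s(y)=w(G_s(y)-Q_s)\le\rho$ we get $Q_s\ge-\rho(1+w)/w$, and so $(1-w)Q_s\ge-\rho/w$. Choosing $w=\sqrt{\rho/b}$ gives $\R_t(x)\ge A-2\sqrt{\rho b}-\rho$. \qed
\end{proof}

Together with Theorem \ref{th:main}, this identifies the affine sequences on which the strong benchmarks can be attained. It also shows that prior knowledge of the sequence is worth at most a factor $\tilde O(1)$.

\begin{corollary}[Individual Sequences]\label{cor:sequence}
Let $\rho\ge\sqrt T$ and let the constraints be affine and satisfy Condition \ref{cond:slater}. Let $B_t$ be $X_t^{max}$, $\hat X_t^{max}$ or any other benchmark, and suppose it is binding.
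\begin{itemize}
\item[(i)] If some algorithm attains $B_t$ at level $\rho$, then $B_t\subseteq X_t^{sav}$ for all $t\le T$.
\item[(ii)] If $B_t\subseteq X_t^{sav}$ for all $t\le T$, then Penalised FTRL With Reserves attains $B_t$ at level $\tilde O(\rho)$.
\end{itemize}
\end{corollary}

To compare benchmarks across all convex constraints, define a \emph{rule} to be any set $\mathcal B$ of finite sequences of vectors in $[-1,1]^m$. Its benchmark is
\[
B_t=\{x\in D:(g_1(x),\dots,g_t(x))\in\mathcal B\}.
\]
The sets $X_t^{min}$, $\hat X_t^{max}$, $X_t^{max}$ and $X_t^{sav}$ all arise from rules, as do the window and bounded-queue benchmarks. A rule that extends $X_t^{min}$ contains the all-zero sequences.

We test rules on the following \emph{triangle instances}, with the $\ell_1$ norm:
\begin{align}
D=\{(u,v):u,v\ge0,\ u+v\le1\},\qquad g_i^{(j)}(u,v)=c_i^{(j)}u-v, \label{eq:triangle}
\end{align}
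where $c_i\in[-1,1]^m$. The point $z=(0,1)$ has $g_i^{(j)}(z)=-1$ in every round, so Condition \ref{cond:slater} holds with $\eta=1$.

\begin{corollary}[Largest Benchmark]\label{cor:largest}
Let $\mathcal B$ be a rule containing the all-zero sequences. If its benchmark is attainable at level $\rho$ on every triangle instance, then $B_t\subseteq X_t^{sav}$ for every domain, every constraint sequence and every $t\le T$.
\end{corollary}
\begin{proof}
Take $(c_1,\dots,c_t)\in\mathcal B$, pad it with zeros, and form (\ref{eq:triangle}). The origin has zero consumption and lies in every $B_s$, so the benchmark is binding. The point $x=(1,0)$ has constraint values $c_1,\dots,c_t$ and lies in $B_t$. Theorem \ref{th:lower} gives $E_t(x)\le2\rho$. Since the excess depends only on the constraint values, the same bound holds for any action, in any problem, that has these values. \qed
\end{proof}

Neither the Slater point nor a logarithmic loss can be removed from Theorem \ref{th:main}.

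\begin{proposition}\label{prop:sharp}
Let $T$ be even and let $\rho\le T/160$ be a positive integer.
\begin{itemize}
\item[(i)] There is a constraint sequence, with no Slater point, on which every algorithm that attains $X_t^{min}$ at level $\rho$ can be made to have regret at least $7T/32$ against an action of zero excess.
\item[(ii)] If one algorithm attains $X_t^{sav}$ at level $r$ on all triangle instances, then $r\ge\frac\rho4\lfloor\log_{16}(T/(2\rho))\rfloor$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $D=[0,1]$. In the first half take $g_i(x)=-x$ and $f_i(x)=x/4$. In the second half take $g_i(x)=32\rho x/T$ and $f_i(x)=-x$. The drawdowns of $x=1$ are at most $16\rho$, and each positive one starts from savings of at least $T/2-16\rho\ge64\rho$. So $E_T(1)=0$. The regret bound against $0\in X_{T/2}^{min}$ gives $\sum_{i\le T/2}x_i\le4\rho$. The violation bound then gives $\sum_{i>T/2}x_i\le5T/32$. Hence $\R_T(1)\ge3T/8-5T/32$.

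(ii) Let $m=1$, $K=\lfloor\log_{16}(T/(2\rho))\rfloor$, $b_0=0$ and $b_k=16^k\rho$ for $1\le k\le K$. For $b_{k-1}<i\le b_k$ take $c_i=-1$ and $f_i=-4^{-k}g_i$. Write $W_k=-Q_{b_k}\ge-r$. The learner's loss up to time $b_k$ is
\[
P_k=\sum_{i=1}^{k-1}\tfrac34\,4^{-i}W_i+4^{-k}W_k .
\]
The coefficients are positive and sum to $\frac14$, so $P_k\ge-r/4$.

At time $b_k$ the sequence could instead continue with $A=2\cdot4^k\rho\le b_k$ rounds of $c_i=1$ and $f_i=-g_i$. When the action $(1,0)$ has savings $\sigma\le b_k$, its remaining drawdown is at most $[A-(b_k-\sigma)]^+\le A\sigma/b_k\le2\sqrt{\rho\sigma}$. So it has zero excess. Its total loss is at most $\frac43\,4^k\rho-A=-\frac23\,4^k\rho$, while the learner's is at least $P_k-W_k-r$. The regret bound forces $W_k\ge\frac23\,4^k\rho-\frac94r$ for every $k$. Finally, the regret against the origin at time $b_K$ is $P_K$, so $r\ge P_K\ge K\rho/2-\frac9{16}r$. \qed
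\end{proof}

\subsection{Necessity Of $1/\sqrt t$-Convergence}

Leith and Iosifidis \cite{leith} consider constraints drawn from a finite family whose relative frequencies converge at rate $1/\sqrt t$. They ask whether such convergence is necessary for $O(\sqrt t)$ regret and violation. For the frequencies it is not: with the family $\{x,\,x/2\}$ on $[-1,1]$ we always have $X_t^{max}=[-1,0]$, and ordinary FTRL on this set suffices. For the feasible sets it is necessary, for every algorithm and for arbitrary convex constraints. Let $d_H$ denote Hausdorff distance.

\begin{theorem}[$1/\sqrt t$-Convergence]\label{th:sets}
Fix an infinite constraint sequence. Suppose there are $z\in D$ and $\eta\in(0,1]$ with $G_t^{(j)}(z)\le-\eta t$ for all $j$ and all large $t$.
\begin{itemize}
\item[(i)] Suppose that for each horizon $T$ some algorithm, which may know the sequence, attains $X_t^{max}$ at level $O(\sqrt T)$. Then $d_H(X_t^{max},X_\infty)=O(1/\sqrt t)$ for some compact convex set $X_\infty$.
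\item[(ii)] Conversely, suppose $m=1$ and this convergence holds with $X_\infty$ in the interior of $D$. Then $X_t^{max}$ is attainable at level $O(\sqrt T\log^2T)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $X_t=X_t^{max}$.

(i) Let $s$ be large and $s\le t\le(1+\eta/2)s$. Use the algorithm for horizon $t$, whose level is $\rho=O(\sqrt s)$. We show that $d_H(X_s,X_t)\le80\rho/(\eta^2s)$.

Let $x\in X_t$. With losses $\|\cdot-x\|-1$, the regret bound gives $\sum_{i\le t}\|x_i-x\|\le\rho$. So $G_s^{(j)}(x)\le Q_s^{(j)}+\rho\le2\rho$ for all $j$. Moving from $x$ a fraction $\min\{1,2\rho/(\eta s)\}$ of the way to $z$ reaches $X_s$, and the distance moved is at most $4\rho/(\eta s)$.

Now let $y\in X_s\setminus X_t$, and let $x=y+\alpha(z-y)$ be the first point of the segment from $y$ to $z$ that lies in $X_t$. Then $0<\alpha<1$ and $G_t^{(j)}(x)=0$ for some $j$; we drop this index. We have $G_s(x)\ge-(t-s)\ge-\eta s/2$, so by convexity
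\[
G_s(y)-G_s(x)\ge\frac\alpha{1-\alpha}\big(G_s(x)-G_s(z)\big)\ge\frac{\alpha\eta s}2 .
\]
Take losses $\frac\eta8(\|\cdot-y\|-1)$ up to time $s$, and $\|\cdot-x\|-1$ afterwards. Since $\|x-y\|\le2\alpha$, the bounds on $\R_s(y)$ and $\R_t(x)$ give
\[
\sum_{i\le s}\|x_i-y\|\le\frac{8\rho}\eta,\qquad\sum_{s<i\le t}\|x_i-x\|\le\rho+\frac{\alpha\eta s}4 .
\]
Therefore
\[
\rho\ge Q_t\ge G_s(y)+G_t(x)-G_s(x)-\frac{8\rho}\eta-\rho-\frac{\alpha\eta s}4\ge\frac{\alpha\eta s}4-\frac{9\rho}\eta .
\]
Thus $\|x-y\|\le2\alpha\le80\rho/(\eta^2s)$, as required. Summing these $O(1/\sqrt s)$ bounds along geometrically increasing times shows that the sets form a Cauchy sequence and converge at rate $O(1/\sqrt t)$.

(ii) Suppose $d_H(X_s,X_\infty)\le c/\sqrt s$ for large $s$, with $c>0$, and let $x$ be a boundary point of $X_\infty$. As $G_s$ is $s$-Lipschitz, $G_s(x)\le c\sqrt s$. A supporting hyperplane at $x$ gives a unit vector $\nu$ such that $x+r\nu$ is at distance $r$ from $X_\infty$ for all $r>0$. For $r=2c/\sqrt s$ and large $s$ this point lies in $D\setminus X_s$, so $G_s(x)\ge-2c\sqrt s$.

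Hence $|G_s|=O(\sqrt s)$ uniformly on the boundary. For $s\le\tau\le t$, the convex function $G_\tau-G_s$ is then at most $O(\sqrt t)$ on $X_\infty$. Being $t$-Lipschitz, it is also at most $O(\sqrt t)$ on $X_t$. Now apply Lemma \ref{lem:base} with $\rho$ a large enough multiple of $\sqrt T$. \qed
\end{proof}

\subsection{Constraints Satisfying The Square-Root Law}

\subsubsection{Window Benchmarks}
An action that is feasible over every window of $K$ rounds has all its drawdowns at most $K$, so $E_t(x)\le K$. Under Condition \ref{cond:slater}, Theorem \ref{th:main} with $\rho=\sqrt T$ gives regret $\tilde O(\sqrt T+K)$ and violation $\tilde O(\sqrt T)$.

\subsubsection{Families Of Constraints}
Suppose $|G_s^{(j)}(x)-s\bar g^{(j)}(x)|\le\Delta$ for all $x$, $j$ and $s\le T$, where $\bar g^{(j)}(z)\le-\eta$. For a finite family this approximation holds with $\Delta=O(1)$ when the sequence is periodic, and with $\Delta=O(\sqrt T)$ when the frequencies converge at rate $1/\sqrt t$. When the sequence is i.i.d.\ it holds with high probability with $\Delta=O(\sqrt{T\log T})$, by Hoeffding's inequality. Any $x\in X_t^{max}$ has $t\bar g^{(j)}(x)\le\Delta$, so its drawdowns are at most $3\Delta$. Condition \ref{cond:slater} holds with $\rho=\sqrt T+2\Delta$, and $X_t^{max}$ is attained at level $\tilde O(\sqrt T+\Delta)$.

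\subsubsection{Example}
Neither case above makes use of savings. To see their effect, take the triangle instance with $m=1$ in which $c_i=-1$ for $b$ rounds, $c_i=1$ for the next $A\le b$ rounds, and $c_i=0$ afterwards. Every action is feasible on every prefix, so $\hat X_t^{max}=X_t^{max}=D$. The best level at which this benchmark can be attained is
\[
\tilde\Theta\big(\sqrt T+A^2/b\big).
\]
For the lower bound, Theorem \ref{th:lower} with $x=(1,0)$ requires $A\le2\rho+2\sqrt{\rho b}$, and so $\rho\ge A^2/(16b)$. The term $\sqrt T$ is the usual lower bound for OCO \cite{hazan}.

For the upper bound, take $\rho=\sqrt T+A^2/b$ and let $\sigma=-\sum_{i\le s}c_i\in[0,b]$. At time $s$ the action $(u,v)$ has savings of at least $u\sigma$. Its drawdown from $s$ onwards is at most $u[A-(b-\sigma)]^+\le uA\sigma/b\le\sqrt{\rho u\sigma}$. So every action has zero excess, and Theorem \ref{th:main} applies.

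With $b=T/2$ and $A=T^{3/4}$ we obtain $\tilde O(\sqrt T)$, where a guarantee that grows at least linearly with the drawdown gives no better than $T^{3/4}$. With $A=b=T/2$ the level is at least $T/32$. Hence $\hat X_t^{max}$ is not attainable in general, even with a common Slater point and constraints known in advance.

\section{Summary and Conclusions}

We have identified the largest benchmark rule extending $X_t^{min}$ that can be attained, up to $\tilde O(1)$ factors, under time-varying constraints with a Slater point. The benchmark $\hat X_t^{max}$ lets an action spend all of its savings, and window benchmarks let it spend a fixed amount. At level $\rho$ the right allowance for savings $b$ is of order $\rho+\sqrt{\rho b}$, and regret grows in proportion to any spending beyond it. The same law decides which binding affine sequences permit the strong benchmark $X_t^{max}$. For general convex sequences, $O(\sqrt T)$ performance requires $1/\sqrt t$-convergence of the feasible sets.

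The results concern rates. The factors in Theorem \ref{th:main} have not been optimised, and update (\ref{eq:base}) works on a net whose size is exponential in $n$. Since the reserve construction uses Lemma \ref{lem:base} only as a black box, any faster or sharper update for bounded drawdown can be substituted for it. We leave this, and the optimal power of the logarithm, to future work.

\begin{thebibliography}{18}

\bibitem{braverman25}
Braverman, M., Liu, J., Mao, J., Schneider, J., Xue, E.: A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796 (2025)

\bibitem{braverman26}
Braverman, M., Liu, J., Mao, J., Schneider, J., Xue, E.: Optimally pacing budget spending and learning. arXiv:2610.11074 (2026)

\bibitem{prod}
Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning \textbf{66}, 321--352 (2007)

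\bibitem{evendar}
Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to the best vs.\ regret to the average. Machine Learning \textbf{72}, 21--37 (2008)

\bibitem{hazan}
Hazan, E.: Introduction to online convex optimization. Foundations and Trends in Optimization \textbf{2}, 157--325 (2016)

\bibitem{immorlica}
Immorlica, N., Sankararaman, K.A., Schapire, R., Slivkins, A.: Adversarial bandits with knapsacks. Journal of the ACM \textbf{69}(6) (2022)

\bibitem{leith}
Leith, D.J., Iosifidis, G.: Penalised FTRL with time-varying constraints. arXiv:2204.02197 (2022)

\bibitem{liakopoulos}
Liakopoulos, N., Destounis, A., Paschos, G., Spyropoulos, T., Mertikopoulos, P.: Cautious regret minimization: Online optimization with long-term budget constraints. In: Proc. of ICML. pp. 3944--3952 (2019)

\bibitem{liang}
Liang, Q., Modiano, E.: Minimizing queue length regret under adversarial network models. Proc. ACM Meas. Anal. Comput. Syst. \textbf{2}(1) (2018)

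\bibitem{mahdavi}
Mahdavi, M., Jin, R., Yang, T.: Trading regret for efficiency: Online convex optimization with long term constraints. Journal of Machine Learning Research \textbf{13}, 2503--2528 (2012)

\bibitem{mannor}
Mannor, S., Tsitsiklis, J.N., Yu, J.Y.: Online learning with sample path constraints. Journal of Machine Learning Research \textbf{10}, 569--590 (2009)

\bibitem{neely}
Neely, M.J., Yu, H.: Online convex optimization with time-varying constraints. arXiv:1702.04783 (2017)

\bibitem{shalev}
Shalev-Shwartz, S.: Online learning and online convex optimization. Foundations and Trends in Machine Learning \textbf{4}, 107--194 (2011)

\bibitem{sinha}
Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. In: Proc. of NeurIPS (2024)

\bibitem{stradi}
Stradi, F.E., Castiglioni, M., Marchesi, A., Gatti, N., Kroer, C.: No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244 (2025)

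\bibitem{valls}
Valls, V., Iosifidis, G., Leith, D., Tassiulas, L.: Online convex optimization with perturbed constraints: Optimal rates against stronger benchmarks. In: Proc. of AISTATS. pp. 2885--2895 (2020)

\bibitem{yu}
Yu, H., Neely, M.J., Wei, X.: Online convex optimization with stochastic constraints. In: Proc. of NIPS (2017)

\bibitem{yulee}
Yu, K., Lee, J., Lee, D.: Constrained online convex optimization without Slater's condition. arXiv:2606.31480 (2026)

\bibitem{zinkevich}
Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proc. of ICML (2003)

\end{thebibliography}

\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{lem:base}}
\begin{proof}
A maximal $1/T$-separated subset of $D$ has at most $(1+2T)^n\le e^L$ points, so the net exists. By H\"older's inequality, $\|\delta\|_1\le e\|\delta\|_q$ on $\mathbb R^{\mathcal N}$. We use two standard facts about the differentiable function $\omega(p)=\|p\|_q^2$, $1<q\le2$ (see, e.g., \cite{shalev}):
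\begin{align*}
|\langle\nabla\omega(p),\delta\rangle|&\le2\|p\|_q\|\delta\|_q,\\
\omega(p+\delta)&\ge\omega(p)+\langle\nabla\omega(p),\delta\rangle+(q-1)\|\delta\|_q^2 .
\end{align*}
Here $q-1\ge1/L$.

Let $\xi$ be a net point within $1/T$ of $x$. Since $S_\tau^{(j)}(\xi)=\max_{0\le s\le\tau}(G_\tau^{(j)}(\xi)-G_s^{(j)}(\xi))\le\rho+1$ for $\tau\le t$, the point mass $p^\xi$ at $\xi$ lies in $\mathcal P_t$. In particular the sets $\mathcal P_0\supseteq\dots\supseteq\mathcal P_t$ are non-empty.

\textit{The maximum of $\Psi$ does not increase.} Let $1\le i\le t$ and $p\in\mathcal P_i$. Put
\[
\delta=p-p_i,\qquad r=\|\delta\|_q\le2,\qquad a_j=\langle\nabla U_{i-1}^{(j)}(p_i),\delta\rangle .
\]
The queues satisfy $S_i^{(j)}\ge S_{i-1}^{(j)}+g_i^{(j)}$, so for $j=0,\dots,m$,
\[
U_i^{(j)}(p)-U_{i-1}^{(j)}(p)\le\|\delta\|_1-\frac{4L}\rho\le er-\frac{4L}\rho\le\frac{\rho r^2}{2L}.
\]
Strong convexity of $\omega$ gives $U_{i-1}^{(j)}(p)\le U_{i-1}^{(j)}(p_i)+a_j-\rho r^2/L$. Hence
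\begin{align}
U_i^{(j)}(p)\le U_{i-1}^{(j)}(p_i)+a_j-\frac{\rho r^2}{2L}. \label{eq:step}
\end{align}

Let $j\ge1$. The entries of $\delta$ sum to zero, and $0\le S_{i-1}^{(j)}\le2\rho$ on its support. So $|a_j|\le\rho\|\delta\|_1+2\rho r\le5\rho r$. It follows that $\rho r^2/(2L)\ge a_j^2/\beta$ and $|a_j|/\beta\le\frac12$. Using (\ref{eq:step}) and the inequality $e^{y-y^2}\le1+y$ for $y\ge-\frac12$ \cite{prod},
\[
e^{U_i^{(j)}(p)/\beta}\le e^{U_{i-1}^{(j)}(p_i)/\beta}\Big(1+\frac{a_j}\beta\Big).
\]
Multiply by $\beta/m$, sum over $j\ge1$, and add (\ref{eq:step}) for $j=0$. This gives
\[
\Psi_i(p)\le\Psi_{i-1}(p_i)+\langle\nabla\Psi_{i-1}(p_i),\delta\rangle\le\Psi_{i-1}(p_i),
\]
where the last step is the first-order condition for the maximiser $p_i$ over the convex set $\mathcal P_{i-1}$. As $\Psi_0\le\beta$, we conclude that $\Psi_t(p^\xi)\le\beta$.

\textit{Regret}: By Jensen's inequality $f_i(x_i)\le\langle f_i,p_i\rangle$. Also $4Lt/\rho\le4L\rho$, because $\rho^2\ge T$. So $U_t^{(0)}(p^\xi)\le\beta$ gives $\R_t(x)\le\beta+\rho+4L\rho+1\le\kappa\rho$.

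\textit{Constraint Violation}: We have $U_t^{(0)}(p^\xi)\ge-2T-\beta$, and so $e^{U_t^{(j)}(p^\xi)/\beta}\le m(2+2T/\beta)\le mT$. By Jensen's inequality again,
\[
Q_t^{(j)}\le\sum_{i=1}^t\langle g_i^{(j)},p_i\rangle\le\beta\ln(mT)+3\rho+4L\rho\le\kappa\rho .
\]
\qed
\end{proof}

\end{document}
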